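\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A short proof of maximal switchability for centralized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}

We study Hopfield-type networks in which $n$ slow hubs interact with many fast satellites. Vakulenko, Morozov and Radulescu showed that the decay rate of one hub can switch such a network from a globally attracting rest point to any finite collection of structurally stable attractors in dimension $n$. Their proof couples two modules and uses an additional, multistable hub. We prove the theorem with one module and exactly $n$ hubs. The feedback to the hubs approximates a function with compact support inside the box of hub states, and raising a decay rate shrinks the box until it misses this support. The proof is self-contained and needs only calculus and the elementary theory of ordinary differential equations.

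\section{Introduction}

In many networks found in biology, a few nodes carry a large share of the connections \cite{AB}. These nodes are called hubs, and their weakly connected neighbours are called satellites. One would like to know which kinds of dynamics such a centralized network can support, and how many nodes must be acted upon to pass from one kind to another.

For recurrent networks of Hopfield type \cite{Hopfield} the first question is well understood. Funahashi and Nakamura \cite{FN} approximated arbitrary trajectories on bounded time intervals. Vakulenko \cite{Vak} obtained arbitrary structurally stable dynamics by Pol\'a\v{c}ik's method of realization of vector fields \cite{Pol}. Vakulenko and Radulescu \cite{VR} extended this to centralized networks and built a switch operated by silencing one satellite. The second question is answered by the maximal switchability theorem of Vakulenko, Morozov and Radulescu \cite[Theorem 6.3]{VMR}. With all weights fixed, a change in the decay rate of a single hub replaces a globally attracting rest point by finitely many prescribed attractors, which may be periodic or chaotic. Centralized networks were later applied to the generation of human motion \cite{VRMW}. For recent numerical work on storing several chaotic attractors in one network, see \cite{MK}.

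The proof in \cite{VMR} has four components. The satellites are eliminated by an invariant manifold theorem of Henry \cite{He} (Theorem 6.1 there). The reduced vector field is tuned by the universal approximation theorem (Lemma 8.1). A switching module is built around an extra hub, whose staircase-shaped feedback provides a stable level for each prescribed attractor (Lemma 8.2). Finally, the prescribed fields are interpolated between these levels, which gives a skew product in dimension $n+1$ (Lemma 8.3).

In this paper we remove the last two components. Switching requires no circuit of its own, because a hub with decay rate $\lambda$ is asymptotically confined to the interval $[0,1/\lambda]$. We store the prescribed dynamics away from the faces of the box of hub states, and we make the feedback almost zero near these faces. A large decay rate presses the state against a face, and there a short estimate shows that the global attractor is a point. This construction uses only the $n$ hubs that appear in the statement of the theorem, and it allows their base decay rates to be given in advance.

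The first two components are then needed only in special cases, which we prove in full. These cases and their methods are classical. The slow manifold, an instance of Fenichel's theory \cite{Fen}, is obtained by Lyapunov--Perron iteration as in \cite{Carr,He}. Approximation of a function together with its derivatives is treated in \cite{Hornik,Pinkus}, and the route through convolutions and ridge functions follows \cite{LLPS,Pinkus}. We borrow two further devices. Inverting the hub sigmoid comes from \cite[Lemma 8.1]{VMR}, and placing rescaled fields on disjoint small balls comes from the proof of \cite[Theorem 2.5]{VR}. Our last estimate is of small-gain type \cite{Zames}. The contribution of this paper is the switching mechanism and the resulting proof.

\section{Problem statement and assumptions}

The network has nodes $V=\{1,\dots,N\}$ and evolves in $\R^N$ according to
\begin{equation}\label{net}
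\frac{du_i}{dt}=\sigma\Big(\sum_{j=1}^N W_{ij}u_j-h_i\Big)-\lambda_i u_i,\qquad \lambda_i>0 .
\end{equation}
Here $\sigma$ is any $C^2$ function with
\[
\sigma(-\infty)=0,\qquad \sigma(+\infty)=1,\qquad \sigma'>0 .
\]
The admissible interactions are given by a digraph $(V,E)$ without loops. We use the following two conditions from \cite{VMR}.

\medskip
{\bf Assumption 1.} {\em $W_{ji}=0$ unless $(i,j)\in E$.}
\medskip

Let ${\mathcal C}\subset V$ be a set of nodes, called hubs. A {\em satellite of the hub $j$} is a node outside ${\mathcal C}$ that receives an edge from every hub and sends an edge to $j$. Different hubs may share satellites. Fix $c_0>0$ and $\theta\in(0,1)$.

\medskip
{\bf $n/N_s$-Centrality assumption.} {\em There is a set ${\mathcal C}$ of $n$ hubs, each of which has at least $N_s>c_0N^\theta$ satellites.}
\medskip

In \cite{VMR} the graph is also assumed to be connected, which we shall not need.

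Throughout, $\sigma$ and $\sigma^{-1}$ act on vectors componentwise, and ${\bf A}_j$ is the $j$-th row of a matrix ${\bf A}$. Norms are Euclidean norms and the induced operator norms. We write $|\phi|_{C^p(K)}$ for the largest of the suprema over $K$ of $|\phi|,|D\phi|,\dots,|D^p\phi|$, and $|\phi|_p$ when $K$ is the whole space.

\section{Network parameters and attractors}

\subsection{Slow and fast nodes}

Number the hubs $1,\dots,n$ so that the hub chosen as the controller comes first. Fix arbitrary positive numbers $\bar\lambda_1,\dots,\bar\lambda_n$ and introduce the control parameter $\xi>0$ by
\begin{equation}\label{slow}
\lambda_1=\xi\bar\lambda_1,\qquad \lambda_j=\bar\lambda_j\quad(2\le j\le n).
\end{equation}
As in \cite[Section 4]{VMR}, the other nodes are fast:
\begin{equation}\label{fast}
\lambda_i\ge\kappa^{-1}\quad(i>n),
\end{equation}
where $\kappa>0$ is small.

\subsection{Local and global attractors}

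A {\em local attractor} of a semiflow $S^t$ is a nonempty compact set ${\mathcal A}$, with $S^t{\mathcal A}={\mathcal A}$ for all $t\ge0$, that uniformly attracts one of its neighbourhoods. Trajectories starting close enough to ${\mathcal A}$ stay in any given neighbourhood of it, so this notion depends only on the vector field near ${\mathcal A}$. The attractor is {\em global} if it uniformly attracts every bounded set.

We call two attractors {\em equivalent} if the semiflows on them are orbitally topologically equivalent, that is, if a homeomorphism between them takes oriented trajectories onto oriented trajectories. Let $F\in C^1(B^n)$ define a semiflow on the closed unit ball $B^n\subset\R^n$. A local attractor ${\mathcal A}$ of $F$ is {\em structurally stable} if every field that is sufficiently $C^1$-close to $F$ and defines a semiflow on $B^n$ has a local attractor equivalent to ${\mathcal A}$. This is the persistence property used in \cite[Section 5]{VMR}. Hyperbolic attractors have it \cite{Ruelle}, but we do not assume hyperbolicity.

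Since $0<\sigma<1$, the box $\prod_i[-1,1+\lambda_i^{-1}]$ is forward invariant for \eqref{net} and absorbs bounded sets. The intersection ${\mathcal G}$ of its forward images is therefore the global attractor. Trajectories in ${\mathcal G}$ are bounded for all $t\in\R$, so variation of constants from $t=-\infty$ gives
\begin{equation}\label{average}
\lambda_iu_i(t)=\int_0^\infty e^{-s}\,\sigma\Big(\sum_jW_{ij}u_j(t-s/\lambda_i)-h_i\Big)\,ds .
\end{equation}
In particular ${\mathcal G}$ lies in the open positive orthant, and the results below are unchanged if only nonnegative initial data are allowed.

\section{Main results}

We first state the two classical facts in the form we need. The first one eliminates the fast variables.

\begin{theorem}\label{T1}
Let $f:\R^n\times\R^m\to\R^n$ and $g:\R^n\to\R^m$ be compactly supported $C^2$ maps with $|f|_2\le M$, and let $\epsilon>0$. There is $\kappa>0$, depending only on $g$, $M$ and $\epsilon$, such that for all $\kappa_1,\dots,\kappa_m\in(0,\kappa]$ the system
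\begin{equation}\label{sf}
\dot v=f(v,w),\qquad \kappa_i\dot w_i=g_i(v)-w_i\quad(1\le i\le m)
\end{equation}
has an invariant manifold $w=U(v)$ with $U\in C^1$ and $|U-g|_1\le\epsilon$. The graph of $U$ over any local attractor of $\dot v=f(v,U(v))$ is a local attractor of \eqref{sf}.
\end{theorem}

The second one lets us prescribe the feedback that the hubs receive.

\begin{theorem}\label{T2}
For every compact box $\Pi\subset\R^n$, the functions $v\mapsto\sigma(b\cdot v-h)$, where $b\in\R^n$ and $h\in\R$, span a dense subspace of $C^1(\Pi)$.
\end{theorem}

Our goal is the following statement, which contains \cite[Theorem 6.3]{VMR}.

\begin{theorem}[Maximal switchability]\label{T3}
Let $F^{(1)},\dots,F^{(k)}\in C^1(B^n)$ define semiflows on $B^n$ with structurally stable attractors ${\mathcal A}_1,\dots,{\mathcal A}_k$. There are positive numbers $N_0,\kappa,\xi_0$ and an open interval $J\ni1$ with the following property. For every $n/N_s$-central graph with $N\ge N_0$ nodes, and all decay rates satisfying \eqref{slow} and \eqref{fast}, one can choose weights $W_{ij}$ and thresholds $h_i$, independent of $\xi$, so that Assumption 1 holds and

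{\bf (i)} for every $\xi>\xi_0$ the global attractor of \eqref{net} is a single rest point;

{\bf (ii)} for every $\xi\in J$ the network \eqref{net} has pairwise disjoint local attractors ${\mathcal B}_1,\dots,{\mathcal B}_k$ that are equivalent to ${\mathcal A}_1,\dots,{\mathcal A}_k$, respectively.
\end{theorem}

\section{Proof of Theorem \ref{T1}}

{\em Step 1. A fixed point.}
For a bounded $C^1$ map $U:\R^n\to\R^m$, let $\Phi_U^t$ be the flow of the compactly supported field $v\mapsto f(v,U(v))$, and put
\[
(TU)_i=\int_0^\infty e^{-s}\,g_i\circ\Phi_U^{-\kappa_is}\,ds .
\]
Let ${\mathcal X}=\{U\in C^2:\ |U-g|_2\le\epsilon\}$. Choose $L=L(g,M,\epsilon)\ge2M$ so that $|f(\cdot,U(\cdot))|_2\le L/2$ for all $U\in{\mathcal X}$. Apply Gronwall's inequality to the first two variational equations and to the difference of two flows. For $U\in{\mathcal X}$ and any bounded $C^1$ map $\tilde U$ this gives
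\[
|\Phi_U^t-{\rm id}|_2\le e^{L|t|}-1,\qquad
|\Phi_U^t-\Phi_{\tilde U}^t|_0\le(e^{L|t|}-1)\,|U-\tilde U|_0 .
\]
The first bound, the chain rule and the uniform continuity of $D^2g$ show that $|g\circ\Phi_U^t-g|_2\le\omega(|t|)$. Here $\omega$ is a nondecreasing function, depending only on $g$ and $L$, with $\omega(0+)=0$ and $\omega(t)=O(e^{2Lt})$. Thus for $2L\kappa<1$ we may differentiate twice under the integral, and
\[
|TU-g|_2\le m\int_0^\infty e^{-s}\omega(\kappa s)\,ds,\qquad
|TU-T\tilde U|_0\le\frac{m|g|_1L\kappa}{1-L\kappa}\,|U-\tilde U|_0 .
\]
The integral tends to zero with $\kappa$, by dominated convergence. For small $\kappa$ we therefore have $T{\mathcal X}\subset{\mathcal X}$ and $|TU-T\tilde U|_0\le\frac12|U-\tilde U|_0$.

The iterates $T^pg$ are bounded in $C^2$ and Cauchy in $C^0$. Taylor's formula gives $|D\phi|_0^2\le4|\phi|_0|D^2\phi|_0$ for their differences $\phi$, so they are Cauchy in $C^1$. Their limit $U$ satisfies $|U-g|_1\le\epsilon$ and $TU=U$. From now on we write $\Phi^t=\Phi^t_U$.

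\medskip
{\em Step 2. The graph is invariant and attracting.}
The equation $U=TU$ implies
\[
U_i(\Phi^tv)=\kappa_i^{-1}\int_{-\infty}^te^{-(t-s)/\kappa_i}g_i(\Phi^sv)\,ds .
\]
Differentiating at $t=0$, we get $\kappa_iDU_i(v)f(v,U(v))=g_i(v)-U_i(v)$. Along a solution of \eqref{sf}, the deviation $z=w-U(v)$ therefore obeys
\[
\dot z_i=-\kappa_i^{-1}z_i-DU_i(v)\big(f(v,w)-f(v,U(v))\big).
\]
If $\kappa^{-1}\ge1+M(|g|_1+\epsilon)$, then $z\cdot\dot z\le-|z|^2$, and
\begin{equation}\label{decay}
|z(t)|\le e^{-t}|z(0)|\qquad(t\ge0).
\end{equation}
Let $S^t$ be the flow of \eqref{sf} in the coordinates $(v,z)$. By \eqref{decay}, $S^t(v,0)=(\Phi^tv,0)$, so the graph is invariant.

\medskip
{\em Step 3. Local attractors.}
Let ${\mathcal A}$ be a local attractor of $\Phi^t$. Take a compact neighbourhood $O$ that it attracts and a time $\tau>0$ with $\Phi^\tau O\subset{\rm int}\,O$. By continuity and \eqref{decay}, $S^\tau$ maps $P=O\times\{|z|\le\rho\}$ into itself when $\rho>0$ is small. The compact sets $S^{p\tau}P$, $p=1,2,\dots$, decrease to a set $K$ with $S^\tau K=K$. By \eqref{decay}, $K\subset O\times\{0\}$. Hence $K=S^{p\tau}K\subset\Phi^{p\tau}O\times\{0\}$ for all $p$, which forces $K\subset{\mathcal A}\times\{0\}$. So the invariant set ${\mathcal A}\times\{0\}$ attracts $P$ along the times $p\tau$. By uniform continuity of the flow on $[0,\tau]\times P$, it attracts $P$ as $t\to\infty$. \hfill$\square$

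\section{Proof of Theorems \ref{T2} and \ref{T3}}

\subsection{Proof of Theorem \ref{T2}}

Let ${\mathcal N}$ be the closed span in question, and let $\psi\in C^1(\R)$ have compact support. For $\beta>0$, integration by parts gives
\[
\int_\R\psi'(s)\,\sigma(\beta(t-s))\,ds=\int_\R\psi(t-s/\beta)\,\sigma'(s)\,ds .
\]
Put $t=b\cdot v$. The left side belongs to ${\mathcal N}$, because its Riemann sums converge in $C^1(\Pi)$. As $\beta\to\infty$ the right side tends to $\psi(b\cdot v)$ in $C^1(\Pi)$, because $\sigma'$ is a probability density. Since $\Pi$ is bounded, it follows that ${\mathcal N}$ contains all powers $(b\cdot v)^p$, $p=0,1,\dots$ By polarization these span the polynomials, which are dense in $C^1(\Pi)$ by the Weierstrass theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

{\em Idea of the proof.} With the rates \eqref{slow}, put
\[
\Lambda_\xi={\rm diag}(\lambda_1,\dots,\lambda_n),\qquad
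\Pi_\xi=\prod_{j=1}^n[0,\lambda_j^{-1}],\qquad \Pi=\Pi_1 .
\]
Fast satellites can supply the hubs with almost any feedback $R(v)$, and the hubs then follow $\dot v\approx\sigma(R(v))-\Lambda_\xi v$. We choose $R$ so that for $\xi=1$ this equation reproduces the given fields on small balls, and so that $R$ vanishes near the boundary of $\Pi$. For large $\xi$ the hubs are confined to the thin box $\Pi_\xi$, where $R=0$. The controller need not be slow in that regime, so we treat it without Theorem \ref{T1}.

\medskip
{\em Step 1. The feedback.}
Since $F^{(l)}$ defines a semiflow on $B^n$, we have $F^{(l)}(q)\cdot q\le0$ for $|q|=1$. Put $Q^{(l)}(q)=F^{(l)}(q)-\delta q$ with a small $\delta>0$. Then every field sufficiently $C^1$-close to $Q^{(l)}$ points strictly inward on the unit sphere and has a local attractor equivalent to ${\mathcal A}_l$. Being invariant, this attractor lies in the open ball.

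Choose distinct interior points $a_1,\dots,a_k$ of $\Pi$, and note that $\Lambda_1a_l\in(0,1)^n$. For small $r>0$ the balls $\Delta_l=a_l+rB^n$ are disjoint and lie in the interior of $\Pi$, and
\[
R(v)=\sigma^{-1}\Big(\Lambda_1v+r\,Q^{(l)}\big((v-a_l)/r\big)\Big),\qquad v\in\Delta_l,
\]
is well defined. Extend $R$ to a $C^1$ map $\R^n\to\R^n$ {\em with compact support in the interior of $\Pi$}. Fix $\xi_0>1$ so large that $\Pi_{\xi_0}$ misses this support.

In the coordinate $q=(v-a_l)/r$ on $\Delta_l$, the equation $\dot v=\sigma(R(v))-\Lambda_1v$ is exactly $\dot q=Q^{(l)}(q)$. We can therefore fix $\eta\in(0,\frac12)$ so small that the following two statements hold.

\smallskip
{\bf (a)} If $\xi\in J:=(1-\eta,1+\eta)$ and $|H-R|_{C^1(\Pi)}\le2\eta$, then for each $l$ the equation $\dot v=\sigma(H(v))-\Lambda_\xi v$ has a local attractor equivalent to ${\mathcal A}_l$ in the interior of $\Delta_l$.

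\smallskip
{\bf (b)} $\gamma:=\eta\,(2+\diam\Pi)\max_{[-1,1]}\sigma'<1$.

\medskip
{\em Step 2. The network.}
Apply Theorem \ref{T2} to each component of $R$ and list all the resulting terms as $i=1,\dots,m$. We obtain
\begin{equation}\label{approx}
G={\bf A}g,\qquad g_i(v)=\sigma({\bf B}_iv-\tilde h_i),\qquad |G-R|_{C^1(\Pi)}\le\eta ,
\end{equation}
where the $i$-th column of the $n\times m$ matrix ${\bf A}$ vanishes outside one row $j(i)$.

Let $N\ge N_0:=(m/c_0)^{1/\theta}$, so that every hub has more than $m$ satellites. For $i=1,\dots,m$ in turn, pick a satellite of the hub $j(i)$ that has not been picked before, and give it the number $n+i$. Set
\[
W_{n+i,j}=B_{ij},\qquad h_{n+i}=\tilde h_i,\qquad W_{j,n+i}=\lambda_{n+i}A_{ji}\qquad(i\le m,\ j\le n),
\]
and let all other weights and thresholds be zero. Then Assumption 1 holds. In the variables $v_j=u_j$ and $w_i=\lambda_{n+i}u_{n+i}$, with $\kappa_i=\lambda_{n+i}^{-1}\le\kappa$, the first $n+m$ equations of \eqref{net} read
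\begin{equation}\label{core}
\dot v=\sigma({\bf A}w)-\Lambda_\xi v,\qquad \kappa_i\dot w_i=g_i(v)-w_i .
\end{equation}
Each remaining node is decoupled and converges exponentially to $\sigma(0)/\lambda_i$, so it suffices to prove (i) and (ii) for \eqref{core}. Only $\kappa$ is still to be chosen. Each of the next two steps imposes an upper bound on it that is independent of $\xi$ and of the graph.

\medskip
{\em Step 3. Proof of (ii).}
Let $\Omega=\Pi\times[-1,2]^m$. Multiply $f(v,w)=\sigma({\bf A}w)-\Lambda_\xi v$ and $g$ by fixed smooth compactly supported functions, equal to $1$ on $\Omega$ and on $\Pi$ respectively. The truncated $f$ is bounded in $C^2$ uniformly in $\xi\in J$. Hence Theorem \ref{T1}, with $\epsilon=\eta/(1+|{\bf A}|)$, applies with one $\kappa$ for all $\xi\in J$. The resulting map $U$ satisfies
\[
U(\Pi)\subset(-1,2)^m,\qquad |{\bf A}U-R|_{C^1(\Pi)}\le2\eta ,
\]
and on $\Pi$ the reduced equation is $\dot v=\sigma({\bf A}U(v))-\Lambda_\xi v$. By (a), it has a local attractor ${\mathcal A}_l'\subset{\rm int}\,\Delta_l$ equivalent to ${\mathcal A}_l$.

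Let ${\mathcal B}_l$ be the graph of $U$ over ${\mathcal A}_l'$. These sets are pairwise disjoint, and by Theorem \ref{T1} they are local attractors of the truncated system. They lie in the interior of $\Omega$, so they are also local attractors of \eqref{core}. The projection $(v,w)\mapsto v$ conjugates the flow on ${\mathcal B}_l$ to the flow on ${\mathcal A}_l'$. This proves (ii).

\medskip
{\em Step 4. Proof of (i).}
Let $\xi>\xi_0$ and let ${\mathcal G}$ be the global attractor of \eqref{core}. On ${\mathcal G}$, formula \eqref{average} becomes
\[
\lambda_jv_j(t)=\int_0^\infty e^{-s}\sigma\big({\bf A}_jw(t-s/\lambda_j)\big)\,ds,\qquad
w_i(t)=\int_0^\infty e^{-s}g_i\big(v(t-\kappa_is)\big)\,ds .
\]
Thus $v$ stays in the convex set $\Pi_{\xi_0}$, on which $|G|\le\eta$ and $|DG|\le\eta$ by \eqref{approx}. Write $\osc$ for the maximum minus the minimum over ${\mathcal G}$, and put
\[
d=\max_j\ \osc\sigma({\bf A}_jw)\le1 .
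\]
The first formula says that $\lambda_jv_j$ is an average of values taken by $\sigma({\bf A}_jw)$ on ${\mathcal G}$. Therefore
\[
\osc v_j\le d/\bar\lambda_j,\qquad |\dot v_j|=|\sigma({\bf A}_jw)-\lambda_jv_j|\le d .
\]
In particular $|v(t-\kappa_is)-v(t)|\le\sqrt n\,\kappa sd$, so the second formula gives $|{\bf A}w-G(v)|\le C\kappa d$ with $C=\sqrt{mn}\,|{\bf A}|\,|g|_{C^1(\Pi)}$. Take $\kappa$ so small that $C\kappa\le\eta$. Then $|{\bf A}w|\le2\eta<1$ on ${\mathcal G}$, and
\[
\osc{\bf A}_jw\le\osc G_j(v)+2\eta d\le\eta\,(\diam\Pi+2)\,d ,
\]
because $\diam\Pi=(\sum_j\bar\lambda_j^{-2})^{1/2}$. Applying $\sigma$, we find $d\le\gamma d$, and (b) yields $d=0$. So $v$ is constant on ${\mathcal G}$, and the second formula gives $w=g(v)$. The invariant set ${\mathcal G}$ is thus a single rest point. \hfill$\square$

\section{Conclusion and discussion}

Maximal switchability follows from two properties of centralized networks. Satellites can supply an almost arbitrary feedback, and the decay rate of a hub limits the region in which this feedback is evaluated. The controller needs no special wiring. Since the support of $R$ avoids every face of $\Pi$, the constants can be chosen so that the same weights work with any of the $n$ hubs as the controller. Graphs with more than $n$ hubs are covered as well: the surplus hubs can be left decoupled, because only the $m$ satellites picked in Step 2 have to be fast.

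The modular design of \cite{VMR} has one feature that is not part of the theorem and that we do not reproduce. There the attractor is meant to be selected by the initial state of the switching module alone, whereas here it is selected by the position of the state relative to the balls $\Delta_l$. We have also not discussed the bound on the number of equilibria or the identification algorithm of that paper.

\end{document}
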